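# A DIRECT CONVERGENCE PROOF FOR INEXACT INVERSE ITERATION, WITH A CORRECTED LINEAR RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

In this paper we give a short convergence proof for inexact inverse iteration near an algebraically simple eigenvalue of $\mathbf{Ax}=\lambda\mathbf{Mx}$, in the setting of a theorem of Freitag and Spence. The proof rests on one linear identity and uses no Newton theory. Their hypothesis bounds a perturbation by $\delta<1$ on a ball about the eigenpair. Under this hypothesis, every step that starts in the ball satisfies their one-step estimate and multiplies the error by at most $\delta/(1-\delta)$. For $\delta\le 1/2$ the iterates stay in the ball and converge. The convergence is quadratic if the tolerance and the change to the right hand side are of the order of the error. As printed in their 2005 preprint, the theorem also asserts convergence for some $\delta>1/2$, and sometimes a smaller linear factor. We show by examples that these assertions are false, and determine exactly the parameter values for which the printed linear and quadratic results hold.

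*AMS subject classification:* Primary 65F15, Secondary 65F10.

*Key words:* Inexact inverse iteration, generalised eigenvalue problem, convergence rates.

## 1 Introduction.

Let $\mathbf A$ and $\mathbf M$ be complex $n\times n$ matrices. Inverse iteration approximates an eigenpair of $\mathbf{Ax}=\lambda\mathbf{Mx}$ by solving a sequence of shifted systems. For large problems these are solved only approximately, and the usual right hand side $\mathbf{Mx}$ may be altered to suit a preconditioner, as proposed by Simoncini and Eldén [7]. One is then led to inexact solves of

$$(\mathbf A-\lambda\mathbf M)\mathbf y=\mathbf Z(\lambda)\mathbf x, \tag{1.1}$$

where $\mathbf Z(\lambda)$ is a given matrix function.

For the nonsymmetric problem with the usual right hand side, fixed shifts were analysed by Golub and Ye [4], and variable shifts by Berns-Müller and Spence [1] and by Freitag and Spence [3]. These papers split the iterate into a multiple of the eigenvector and a component in a complementary spectral subspace. Szyld and Xue [9] treat nonlinear eigenvalue problems. The link between exact inverse iteration and Newton's method is classical; see [6] and [8].

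The work closest to this paper is that of Freitag and Spence [2], whose Theorem 3.1 gives explicit estimates for the iteration based on (1.1). Their proof, the only one of those estimates that we know, rewrites the algorithm as a Newton method with an approximate Jacobian. It then checks the hypotheses of a general convergence theorem, which is quoted without proof.

Here we instead apply one fixed bordered matrix to the new error *before it is normalised*. The resulting identity bounds the eigenvalue and eigenvector errors together, and also shows that the normalisation cannot break down. No approximate Jacobian, Lipschitz estimate, spectral decomposition or outside theorem is needed. The bordered matrix is the one used in [2], and subtracting a multiple of the eigenvector from the iterate is the familiar device of [1], [3] and [4]. Our contribution is the short argument that comes from combining them.

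Theorem 3.1 of [2] cannot be proved exactly as printed, because it fails even for $n=1$. The factor $\delta$ in its linear rate has to become $\delta/(1-\delta)$, and convergence from the whole ball is guaranteed only for $\delta\le1/2$. (A similar threshold appears for Gauss–Newton methods with inexact Jacobians in [10, Section 5].) We prove the corrected theorem with one of the two original smallness conditions removed. We recover the printed linear and quadratic assertions for all values of their parameters for which they are true. Everything said about [2] refers to the preprint of February 8, 2005; we have not compared it with the journal version.

Section 2 sets out the algorithm. Section 3 contains the theorem, its proof and a scalar counterexample to the printed version. Section 4 shows that our restrictions are necessary, and Section 5 summarises. All norms are maximum norms or the matrix norms they induce.

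## 2 Inexact Inverse Iteration.

Let $\mathbf z_1=(\mathbf x_1,\lambda_1)^T$ be an algebraically simple eigenpair. Thus $\mathbf x_1$ spans the null space of $\mathbf A-\lambda_1\mathbf M$, and the left eigenvector $\mathbf u_1^H$ satisfies $\mathbf u_1^H\mathbf M\mathbf x_1\ne0$. Fix a vector $\mathbf c$ with $\mathbf c^H\mathbf x_1=1$. The method to be studied is Algorithm 3.1 of [2].

**Algorithm 2.1 (Inexact Inverse Iteration).** *Start from $\lambda^{(0)}$ and $\mathbf x^{(0)}$, where $\mathbf c^H\mathbf x^{(0)}=1$. For $i=0,1,2,\dots$*

1. *Select a tolerance $\tau^{(i)}$ and find $\mathbf y^{(i)}$ such that*
$$\mathbf{res}^{(i)}:=(\mathbf A-\lambda^{(i)}\mathbf M)\mathbf y^{(i)}-\mathbf Z(\lambda^{(i)})\mathbf x^{(i)}$$
*satisfies $\|\mathbf{res}^{(i)}\|\le\tau^{(i)}\|\mathbf Z(\lambda^{(i)})\mathbf x^{(i)}\|$.*

2. *Put*
$$\mathbf x^{(i+1)}=\frac{\mathbf y^{(i)}}{\mathbf c^H\mathbf y^{(i)}},\qquad \lambda^{(i+1)}=\lambda^{(i)}+\frac1{\mathbf c^H\mathbf y^{(i)}}.$$

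If some $\lambda^{(i)}$ equals $\lambda_1$, the eigenvalue has been found and we stop. Statements about limits concern runs that do not stop in this way. Write $\mathbf z^{(i)}=(\mathbf x^{(i)},\lambda^{(i)})^T$ and $\mathbf e^{(i)}=\mathbf z^{(i)}-\mathbf z_1$.

The following fact is standard (see [5]). We include its proof for completeness.

**Lemma 2.1.** *The matrix*

$$\mathbf J=\begin{bmatrix}\mathbf A-\lambda_1\mathbf M&-\mathbf M\mathbf x_1\\ \mathbf c^H&0\end{bmatrix}$$

*is nonsingular.*

**Proof.** Suppose $\mathbf J(\mathbf v,\nu)^T=\mathbf 0$. Multiplying the first block row by $\mathbf u_1^H$ gives $\nu=0$. So $\mathbf v$ is a multiple of $\mathbf x_1$, and $\mathbf c^H\mathbf v=0$ gives $\mathbf v=\mathbf 0$. □

The eigenvalue residual $\mathbf r^{(i)}=(\mathbf A-\lambda^{(i)}\mathbf M)\mathbf x^{(i)}$ is equal to $(\mathbf A-\lambda^{(i)}\mathbf M)(\mathbf x^{(i)}-\mathbf x_1)-(\lambda^{(i)}-\lambda_1)\mathbf M\mathbf x_1$. Hence, whenever $\|\mathbf e^{(i)}\|\le r$,

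$$\|\mathbf r^{(i)}\|\le C_1\|\mathbf e^{(i)}\|,\qquad C_1:=\|\mathbf A-\lambda_1\mathbf M\|+r\|\mathbf M\|+\|\mathbf M\mathbf x_1\|. \tag{2.1}$$

## 3 A Direct Proof of Convergence.

**Theorem 3.1 (Convergence of Inexact Inverse Iteration).** *Let $\mathbf z_1$ be an algebraically simple eigenpair with $\mathbf c^H\mathbf x_1=1$, let $\|\mathbf J^{-1}\|\le\beta$, and let $\mathcal B$ be the ball of radius $r>0$ about $\mathbf z_1$. Run Algorithm 2.1 with $\mathbf z^{(0)}\in\mathcal B$ and $\tau^{(i)}\le\tau_{\max}$. Suppose that, for all $(\mathbf x,\lambda)^T\in\mathcal B$,*

$$\beta\big\{|\lambda-\lambda_1|\,\|\mathbf M\|+\|\mathbf Z(\lambda)\mathbf x-\mathbf M\mathbf x_1\|+\tau_{\max}\|\mathbf Z(\lambda)\mathbf x\|\big\}\le\delta<1. \tag{3.1}$$

*Then at every step with $\mathbf z^{(i)}\in\mathcal B$ we have $\mathbf c^H\mathbf y^{(i)}\neq0$, and the following estimates hold.*

*a)* $\displaystyle\|\mathbf e^{(i+1)}\|\le\frac{\delta}{1-\delta}\|\mathbf e^{(i)}\|$.

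*b)* $\displaystyle\|\mathbf e^{(i+1)}\|\le\frac{\beta}{1-\delta}K^{(i)}\|\mathbf e^{(i)}\|$, *where*

$$K^{(i)}=\|\mathbf M\|\|\mathbf e^{(i)}\|+\|\mathbf Z(\lambda^{(i)})\mathbf x^{(i)}-\mathbf M\mathbf x^{(i)}\|+\|\mathbf{res}^{(i)}\|.$$

*c) If there are constants $C_2$ and $C_3$ such that, for all $i$,*

$$\tau^{(i)}\le C_2\|\mathbf r^{(i)}\|,\qquad\|\mathbf Z(\lambda^{(i)})\mathbf x^{(i)}-\mathbf M\mathbf x^{(i)}\|\le C_3\|\mathbf e^{(i)}\|, \tag{3.2}$$

*then $\|\mathbf e^{(i+1)}\|\le C\|\mathbf e^{(i)}\|^2$, where*

$$C=\frac{\beta}{1-\delta}\big\{\|\mathbf M\|+C_3+C_1C_2(\|\mathbf M\mathbf x_1\|+\beta^{-1})\big\}.$$

*If $\delta\le1/2$, then all iterates lie in $\mathcal B$ and converge to $\mathbf z_1$. The same is true for any $\delta<1$ if (3.2) holds and $C\|\mathbf e^{(0)}\|<1$.*

**Proof.** Fix a step with $\mathbf z^{(i)}\in\mathcal B$ and omit the superscript $(i)$. Put $\mu=\lambda-\lambda_1$, $s=\mathbf c^H\mathbf y$ and

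$$\mathbf d=(\mathbf A-\lambda\mathbf M)\mathbf y-\mathbf M\mathbf x_1=\mathbf Z(\lambda)\mathbf x-\mathbf M\mathbf x_1+\mathbf{res}.$$

By (3.1), the numbers $a=\beta\|\mathbf M\||\mu|$ and $b=\beta\|\mathbf d\|$ satisfy $a+b\le\delta$. Since $(\mathbf A-\lambda_1\mathbf M)\mathbf x_1=\mathbf 0$ and $\mathbf c^H\mathbf x_1=1$, the vector

$$\mathbf p:=\begin{bmatrix}\mathbf y-s\mathbf x_1\\1+s\mu\end{bmatrix}\quad\text{satisfies}\quad\mathbf J\mathbf p=\begin{bmatrix}\mathbf d+\mu\mathbf M(\mathbf y-s\mathbf x_1)\\0\end{bmatrix}. \tag{3.3}$$

Hence $\|\mathbf p\|\le b+a\|\mathbf p\|$, so that $\|\mathbf p\|\le b/(1-a)<1$. The last entry of $\mathbf p$ now gives $|s\mu|\ge1-\|\mathbf p\|>0$. Thus $s\ne0$, step 2 says that $\mathbf e^{(i+1)}=\mathbf p/s$, and

$$\|\mathbf e^{(i+1)}\|\le\frac{\|\mathbf p\|}{1-\|\mathbf p\|}|\mu|\le\frac{b}{1-a-b}|\mu|\le\frac{b}{1-\delta}|\mu|. \tag{3.4}$$

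As $|\mu|\le\|\mathbf e^{(i)}\|$, part (a) follows from $b\le\delta$, and part (b) from $\|\mathbf d\|\le K^{(i)}$. Part (c) follows from (b), (2.1) and (3.2), because (3.1) gives $\|\mathbf Z(\lambda)\mathbf x\|\le\|\mathbf M\mathbf x_1\|+\beta^{-1}$.

If $\delta<1/2$, or if (3.2) holds and $C\|\mathbf e^{(0)}\|<1$, the final assertions follow by induction from (a) or (c). If $\delta=1/2$, then $b\le 1/2-a$, and (3.4) shows that $t_i=|\lambda^{(i)}-\lambda_1|$ satisfies

$$t_{i+1}\le\|\mathbf e^{(i+1)}\|\le t_i-2\beta\|\mathbf M\|t_i^2 .$$

So the iterates stay in $\mathcal B$. Since $\mathbf M\ne\mathbf 0$, the $t_i$ decrease to zero, and therefore $\mathbf e^{(i)}\to\mathbf 0$. □

We remark that step 1 can always be carried out when $\mathbf z^{(i)}\in\mathcal B$ and $\mu\neq0$, since $\mathbf A-\lambda\mathbf M$ is then nonsingular. Indeed, (3.3) holds for arbitrary $\mathbf y$. If $(\mathbf A-\lambda\mathbf M)\mathbf v=\mathbf 0$ and $\mathbf y=t\mathbf v$, then $\mathbf d$ does not depend on $t$, so $\mathbf p$ stays bounded as $t\to\infty$. Its last entry forces $\mathbf c^H\mathbf v=0$, and its first block then forces $\mathbf v=\mathbf 0$.

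Let us compare Theorem 3.1 with the statement printed in [2]. That statement assumes (3.1), which is condition (3.7) there, and also

$$\alpha:=\delta+\frac{\rho}{1-\delta}<1,\qquad\text{where }\rho:=\beta\|\mathbf M\|r. \tag{3.5}$$

It makes three assertions for every normalised starting value in $\mathcal B$:

- **(A)** $\|\mathbf e^{(i+1)}\|\le\alpha\|\mathbf e^{(i)}\|$ for all $i$;
- **(B)** the estimate in part (b) holds for all $i$;
- **(C)** under (3.2), the iterates converge quadratically to $\mathbf z_1$.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, assertions (B) and (C) hold if $\delta\le1/2$. If (3.5) holds and $\delta^2\le\rho$, then (A), (B) and (C) all hold.*

**Proof.** The first claim is contained in Theorem 3.1. For the second, note that

$$\frac{\delta}{1-\delta}=\delta+\frac{\delta^2}{1-\delta}\le\alpha<1 .$$

Hence $\delta<1/2$, and (A) follows from part (a). □

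### 3.1 Standard Inverse Iteration

For the usual right hand side we recover the conclusions of [2, Corollary 3.3], with explicit limits on the tolerance.

**Corollary 3.3.** *Let $\mathbf z_1$ and $\beta$ be as in Theorem 3.1, let $\mathbf Z(\lambda)=\mathbf M$ and $\tau^{(i)}\le\tau_{\max}$, and put $\eta=\beta\tau_{\max}\|\mathbf M\mathbf x_1\|$.*

a) Decreasing tolerance. *If $\eta<1$ and $\tau^{(i)}\le C_2\|\mathbf r^{(i)}\|$ for a given $C_2$, then Algorithm 2.1 converges quadratically from all starting values sufficiently near $\mathbf z_1$.*

b) Fixed tolerance. *If $\eta<1/2$, then Algorithm 2.1 converges at least linearly from all starting values sufficiently near $\mathbf z_1$.*

**Proof.** The left side of (3.1) is at most $\delta:=\eta+(2+\tau_{\max})\beta\|\mathbf M\|r$. Choose $r$ so that $\delta<1$ in case (a) and $\delta<1/2$ in case (b). Now apply Theorem 3.1, taking $C_3=0$ in case (a). □

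### 3.2 A Scalar Example

The next example shows that (3.1) and (3.5) do not imply convergence.

**Example 3.1.** *Take $n=1$, $\mathbf A=0$ and $\mathbf M=\mathbf Z=\mathbf c=1$, so that $\mathbf x_1=1$, $\lambda_1=0$ and $\beta=1$. Let $r=0.01$, $0<|\lambda^{(0)}|<r$ and $\tau^{(i)}=\tau_{\max}=\tau<1$. In step 1 choose $\mathbf y^{(i)}=-(1-\tau)/\lambda^{(i)}$.*

Here $\mathbf x^{(i)}=1$ and $\mathbf{res}^{(i)}=-\tau$, so the tolerance is met, and

$$\lambda^{(i+1)}=-\frac{\tau}{1-\tau}\lambda^{(i)}.$$

The supremum of the left side of (3.1) is $\delta=2r+\tau(1+r)$.

For $\tau=0.6$ we get $\delta=0.626$ and $\alpha<0.66$, yet $\lambda^{(i)}=(-3/2)^i\lambda^{(0)}$ diverges. Moreover, (3.2) holds with $C_2=\tau/|\lambda^{(0)}|$ and $C_3=0$. So (A) and (C) both fail. For $\tau=1/2$ the iterates cycle, which shows that the limit $1/2$ in Corollary 3.3(b) cannot be raised.

Assertion (B) can also fail once the iterates leave $\mathcal B$. Keep $\tau=0.6$, but for $|\lambda|>r$ set $\mathbf Z(\lambda)=\varepsilon\in(0,1)$ and solve exactly. Conditions (3.1) and (3.5) are unaffected. At the first step with $|\lambda^{(i)}|>r$ the error is multiplied by $1-1/\varepsilon$, while $K^{(i)}\le1+|\lambda^{(i)}|$. This contradicts (B) for small $\varepsilon$.

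The fault lies in the form of the modified Newton theorem quoted as Theorem A.1 in [2]. Its hypothesis bounds $\mathbf J^{-1}(\widetilde{\mathbf J}-\mathbf J)$ by $\delta$, where $\widetilde{\mathbf J}$ is the approximate Jacobian. To first order, however, the error is multiplied by $\widetilde{\mathbf J}^{-1}(\widetilde{\mathbf J}-\mathbf J)$. For $F(z)=z$ and $\widetilde J=1-\delta$ this factor is $-\delta/(1-\delta)$.

## 4 Sharpness of the Conditions.

In this section we show that Corollary 3.2 covers every pair $(\delta,\rho)$ for which (A) or (C) is true in general. Note that (3.1) forces $\rho\le\delta$.

**Proposition 4.1.** *Let $0<\rho<\delta<1$ and $0<q<\delta/(1-\delta)$. There is a $2\times2$ problem, with $\mathbf Z$ continuous and $\beta\|\mathbf M\|r=\rho$, for which the supremum of the left side of (3.1) is $\delta$ and a run with exact solves, started in $\mathcal B$, has $\mathbf e^{(1)}=-q\,\mathbf e^{(0)}\ne\mathbf 0$. If $q=1$, then $\mathbf e^{(i)}=(-1)^i\mathbf e^{(0)}$ for all $i$.*

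**Proof.** For $m\ge1$ take

$$\mathbf A=\operatorname{diag}(0,1),\quad\mathbf M=\operatorname{diag}(1,m),\quad\mathbf c=\mathbf x_1=(1,0)^T,\quad\lambda_1=0,\quad r=\rho/m .$$

Then $\mathbf J$ is a signed permutation matrix, and we take $\beta=1$. Let $\mathbf Z(\lambda)=\zeta(\lambda)\mathbf I$, where $\zeta$ is continuous, takes values in $[1/(1+q),1]$, and satisfies

$$\zeta(\lambda)=\frac1{1+q}\ \text{ for }|\lambda|\le r^2,\qquad\zeta(\lambda)=1\ \text{ for }|\lambda|\ge2r^2 .$$

With $\tau_{\max}=0$, the left side of (3.1) is bounded on $\mathcal B$ by

$$m|\lambda|+1-\zeta(\lambda)+r\le\max\Big\{\rho,\frac q{1+q}\Big\}+3r .$$

Fix $m$ so large that this is less than $\delta$. The supremum in (3.1) is continuous and unbounded as a function of $\tau_{\max}$, so we may choose $\tau_{\max}>0$ to make it equal to $\delta$.

Start from $\mathbf x^{(0)}=\mathbf x_1$ and $\lambda^{(0)}=r^2$. Whenever $\mathbf x^{(i)}=\mathbf x_1$ and $|\lambda^{(i)}|=r^2$, the exact solve gives $\mathbf y^{(i)}=-\mathbf x_1/((1+q)\lambda^{(i)})$. Hence $\mathbf x^{(i+1)}=\mathbf x_1$ and $\lambda^{(i+1)}=-q\lambda^{(i)}$, which proves both claims. □

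In particular, the factor $\delta/(1-\delta)$ in Theorem 3.1(a) cannot be reduced.

**Corollary 4.2.** *Fix $0<\rho\le\delta<1$ satisfying (3.5), and consider all problems and runs that meet the hypotheses of Theorem 3.1 with these values. Then (A) holds for all of them if and only if $\delta^2\le\rho$, and (C) holds for all of them if and only if $\delta\le1/2$.*

**Proof.** Sufficiency is Corollary 3.2.

If $\rho<\delta^2$, then $\rho<\delta$ and $\alpha<\delta/(1-\delta)$. Proposition 4.1, with $q$ strictly between $\alpha$ and $\delta/(1-\delta)$, contradicts (A).

If $\delta>1/2$, then (3.5) gives $\rho<(1-\delta)^2<\delta$, and we may take $q=1$. The resulting run satisfies (3.2) with $\tau^{(i)}=\tau_{\max}$, $C_2=\tau_{\max}/r^2$ and $C_3=1/(2r^2)$. It does not converge, which contradicts (C). □

## 5 Conclusions.

Near an algebraically simple eigenpair, and under condition (3.1), the single identity (3.3) shows that inexact inverse iteration is well defined and yields both its linear and its quadratic estimates. It reproduces the one-step bound of Freitag and Spence, with the same constant, at every step that starts in the ball. The sharp linear factor is $\delta/(1-\delta)$, and convergence from the whole ball is guaranteed precisely when $\delta\le1/2$. For $1/2<\delta<1$, quadratic convergence still holds under (3.2) when the initial error is smaller than $1/C$.

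## REFERENCES

1. J. Berns-Müller and A. Spence, *Inexact inverse iteration with variable shift for nonsymmetric generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 1069–1082.
2. M. A. Freitag and A. Spence, *Convergence rates for inexact inverse iteration with application to preconditioned iterative solves*, preprint, University of Bath, February 8, 2005. Journal version: BIT, 47 (2007), pp. 27–44.
3. M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electron. Trans. Numer. Anal., 28 (2007), pp. 40–64.
4. G. H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.
5. H. B. Keller, *Numerical solution of bifurcation and nonlinear eigenvalue problems*, in Applications of Bifurcation Theory, P. H. Rabinowitz, ed., Academic Press, New York, 1977, pp. 359–384.
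6. G. Peters and J. H. Wilkinson, *Inverse iteration, ill-conditioned equations and Newton's method*, SIAM Rev., 21 (1979), pp. 339–360.
7. V. Simoncini and L. Eldén, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.
8. H. J. Symm and J. H. Wilkinson, *Realistic error bounds for a simple eigenvalue and its associated eigenvector*, Numer. Math., 35 (1980), pp. 113–126.
9. D. B. Szyld and F. Xue, *Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems*, Numer. Math., 123 (2013), pp. 333–362.
10. *Accelerated Gauss-Newton methods: uniform optimality with inexact, sketched and stochastic linearizations*, preprint, arXiv:2612.45365.
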